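\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{d_{P,m}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A direct proof of the interleaving theorem\\ for scalar fields with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Lipschitz function on a compact submanifold of $\R^d$, observed on a finite sample in which both positions and values may be outliers. Buchet, Chazal, Dey, Fan, Oudot and Wang showed that, after denoising, a nested pair of Rips filtrations approximates the persistent homology of $f$. Their proof reduces to an earlier theorem that rests on geodesic convexity and the persistent nerve lemma.

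We prove the result by writing down the two interleaving maps and checking two straight-line homotopies. The only geometric fact we quote is Federer's Lipschitz bound for the nearest-point projection. The original statement omits a bound on the Rips parameter in terms of the reach, which its proof needs and without which it is false. Our proof covers a larger range of parameters than the original proof and gives a smaller error, with the best dimension-free leading coefficient.
\end{abstract}

\section{Introduction}

Suppose that a fleet of buoys reports positions and water temperatures, and that some of the reports are entirely wrong. Which warm and cold regions seen in the data are real?

In mathematical terms, a function $f$ on a manifold $\M\subset\R^d$ is known only through a finite set $P\subset\R^d$ and observed values $\tilde f:P\to\R$. The goal is to approximate the persistent homology of the sub-level sets of $f$. Buchet et al.~\cite{BCDFOW} gave an algorithm that tolerates outliers in both $P$ and $\tilde f$. It discards points in sparse regions, replaces each remaining value by a robust local estimate, and builds two nested Rips filtrations. Their main theorem \cite[Theorem~5.1]{BCDFOW} says that the output is interleaved with the persistent homology of $f$.

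\paragraph*{Contributions.}
We give a short, self-contained proof of this theorem. Once the data have been denoised, the argument has three parts.
\begin{enumerate}\itemsep0pt
\item A point of the Rips complex is a system of weights on sample points. We send it to $\M$ by projecting the weighted mean.
\item We send a point of $\M$ to the Rips complex by putting weights on the sample points near it.
\item Both composites are joined to the inclusions by straight lines.
\end{enumerate}
One inequality controls the function values throughout, for both kinds of noise. No \v Cech complex, nerve lemma, convexity radius or intermediate persistence module is used.

The statement printed in \cite{BCDFOW} needs two corrections. First, the larger Rips parameter must be bounded in terms of the reach of $\M$. The original proof needs such a bound, and we recover the original error estimate up to twice that bound. Second, the Rips parameter must be read as the maximal edge length, as in the theorem of \cite{CGOS} from which the constants come, and not as half of it. Appendix~\ref{app} shows that the statement is false if either correction is omitted. The corrected statement is Corollary~\ref{cor:original}, a special case of Theorem~\ref{thm:main}.

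\paragraph*{Related work.}
The nested-pair estimator is due to Chazal, Guibas, Oudot and Skraba~\cite{CGOS}. They compare Rips complexes with \v Cech complexes, identify these with unions of convex geodesic balls by the persistent nerve lemma, and extract an interleaving of image modules by an algebraic argument. The proof in \cite{BCDFOW} projects the sample to $\M$, compares Euclidean and geodesic distances, invokes \cite{CGOS}, and composes with a second interleaving for the functional noise. Andr\'e, Li, Loiseaux and Oudot~\cite{ALLO} give a diagrammatic form of the argument of \cite{CGOS}, valid for vector-valued functions and still based on the nerve lemma. Oudot and Waas~\cite{OW} avoid \v Cech complexes and reach a stronger conclusion: when the noise is small enough relative to the scale, a single Rips filtration suffices, even at the level of homotopy types. They also treat sets of positive reach. Their route is much longer and passes through metric thickenings, subdivisions and shrinking transformations. Jung's constant, which is the coefficient $1/\sqrt2$ in our bound, already appears in their estimates.

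Neither of our two maps is new. Adams and Mirth~\cite{AM} use the projected mean and a linear homotopy to prove that the metric Rips thickening of a set of positive reach is homotopy equivalent to that set. Theirs is the argument closest to ours, though it involves no sample and no function. The projected mean is also used on sampled complexes in \cite{KMM,LM}. The second map is the classical map to a nerve given by a partition of unity. What we add is the observation that these two maps are already the required interleaving. The gap between the two Rips parameters absorbs the geometric noise, so neither map has to be a homotopy equivalence.

\section{Preliminaries}

\paragraph*{Manifold and projection.}
Let $\M\subset\R^d$ be a compact smooth submanifold with reach $\rho\in(0,\infty)$. Every point $z$ with $d(z,\M)<\rho$ thus has a unique nearest point $\pi(z)\in\M$. We write $|\cdot|$ for the Euclidean norm and $d_\M(x,y)$ for the infimum of the lengths of paths from $x$ to $y$ in $\M$. The function $f:\M\to\R$ is $c$-Lipschitz for $d_\M$. The following bound, also used in \cite{BCDFOW}, shows in particular that $\pi$ is continuous.

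\begin{theorem}[Federer {\cite[Theorem 4.8(8)]{Federer}}]\label{thm:federer}
If $z$ and $z'$ are within distance $t<\rho$ of $\M$, then $|\pi(z)-\pi(z')|\le\frac{\rho}{\rho-t}\,|z-z'|$.
\end{theorem}

\paragraph*{Persistence modules.}
Homology is singular homology over a field. A persistence module $U$ is a family of vector spaces $(U_\alpha)_{\alpha\in\R}$ with compatible structure maps $U_\alpha\to U_\beta$ for $\alpha\le\beta$. Two modules $U,V$ are \emph{$\Delta$-interleaved} if there are linear maps $U_\alpha\to V_{\alpha+\Delta}$ and $V_\alpha\to U_{\alpha+\Delta}$ that commute with the structure maps and whose composites are the structure maps $U_\alpha\to U_{\alpha+2\Delta}$ and $V_\alpha\to V_{\alpha+2\Delta}$. They are then interleaved for every larger $\Delta$ too. We write $H_*(f)$ for the module $(H_*(F_\alpha))_\alpha$, where $F_\alpha=f^{-1}((-\infty,\alpha])$.

\paragraph*{Nested Rips complexes.}
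For a finite set $X\subset\R^d$, the Rips complex $R_\delta(X)$ has as simplices the subsets of $X$ of diameter at most $\delta$. (All proofs also work with ``less than $\delta$''.) We identify it with the space of probability vectors $y=(y_p)_{p\in X}$ whose support is a simplex. For a filtration $(X_\alpha)$ of $X$ and $\delta\le\delta'$, the images of the maps $H_*(R_\delta(X_\alpha))\to H_*(R_{\delta'}(X_\alpha))$ induced by inclusion form a persistence module, denoted by $H_*(R_\delta(X_\alpha)\hookrightarrow R_{\delta'}(X_\alpha))$.

\section{Functional Noise}\label{sec:functional}

\paragraph*{Sampling condition.}
Fix $s\ge0$ and integers $k\ge k'>k/2$. Let $\mathrm{NN}_k(p)$ be the set of the $k$ points of $P$ nearest to $p$. Following \cite{BCDFOW}, we will require of the points $p$ near $\M$ that
\begin{equation}\label{eq:func}
|\tilde f(q)-f(\pi(p))|\le s\quad\text{for at least $k'$ points } q\in \mathrm{NN}_k(p).
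\end{equation}

\paragraph*{Denoising.}
There are two estimators in \cite{BCDFOW}. The \emph{$k$-median} method takes for $\hat f(p)$ the median of $\tilde f$ on $\mathrm{NN}_k(p)$. The \emph{disparity} method takes the mean of $\tilde f$ on a $k'$-element subset $Y\subseteq\mathrm{NN}_k(p)$ on which its variance is least. Set
\[
\xi=1\ \text{ for the $k$-median},\qquad \xi=1+\sqrt{\frac{k-k'}{2k'-k}}\ \text{ for the disparity method}.
\]

\begin{lemma}\label{lem:values}
If $p$ satisfies \eqref{eq:func}, then $|\hat f(p)-f(\pi(p))|\le\xi s$.
\end{lemma}

\begin{proof}
Call a neighbor \emph{good} if its value lies within $s$ of $f(\pi(p))$. More than half of the neighbors are good, which settles the median.

The variance of $\tilde f$ on any $k'$ good neighbors is at most $s^2$, so the same holds on $Y$. The good points make up a fraction $\theta\ge(2k'-k)/k'$ of $Y$, and their mean value $v$ is within $s$ of $f(\pi(p))$. On $Y$, the covariance of $\tilde f$ with the indicator of the good points is $\theta\,(v-\hat f(p))$. By Cauchy--Schwarz its absolute value is at most $s\sqrt{\theta(1-\theta)}$. Hence $|v-\hat f(p)|\le s\sqrt{(1-\theta)/\theta}\le(\xi-1)s$.
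\end{proof}

\section{Geometric Noise}\label{sec:geometric}

\paragraph*{Sampling condition.}
For $l\in(0,1]$, let $r_l(x)$ be the distance from $x$ to its $\lceil l|P|\rceil$-th nearest point of $P$. The distance to the empirical measure of $P$ with mass $m\in(0,1]$, introduced in \cite{CCM}, is
\[
\dm(x)=\Big(\frac1m\int_0^m r_l(x)^2\,dl\Big)^{1/2}.
\]
Each $r_l$ is $1$-Lipschitz and at least $d(\cdot,P)$. Their quadratic mean $\dm$ inherits both properties. The set $P$ is an \emph{$(\eps,r)$-sample} of $\M$, with $\eps>0$, if
\begin{equation}\label{eq:geom}
\dm\le\eps\ \text{ on }\M,\qquad\text{and}\qquad d(x,\M)\le\dm(x)+\eps\ \text{ whenever }\dm(x)\le r .
\end{equation}

\paragraph*{Denoising.}
As in \cite[Section 4.2]{BCDFOW}, fix a threshold $\eta$ with $2\eps\le\eta\le r$ and $\eta+\eps<\rho$. Put
\[
L=\{p\in P\mid\dm(p)\le\eta\},\qquad h=\eta+\eps .
\]
The first lemma is an observation from \cite{BCDFOW}, whose proof we include. The second is the standard device of projecting a segment.

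\begin{lemma}\label{lem:positions}
If $P$ is an $(\eps,r)$-sample, then every point of $L$ is within $h$ of $\M$, and every point of $\M$ is within $\eps$ of $L$.
\end{lemma}

\begin{proof}
The first claim follows from the second half of \eqref{eq:geom}. If $p\in P$ is nearest to $x\in\M$, then $|x-p|\le\dm(x)\le\eps$. So $\dm(p)\le2\eps\le\eta$, and $p\in L$.
\end{proof}

\begin{lemma}\label{lem:segment}
If $d(p,\M)\le h$ and $|z-p|\le w<\rho-h$, then $d(z,\M)<\rho$ and
\[
d_\M(\pi(p),\pi(z))\le\rho\ln\frac{\rho-h}{\rho-h-w}.
\]
\end{lemma}

\begin{proof}
Travel from $p$ to $z$ along the segment at unit speed. At time $t$ the distance to $\M$ is at most $h+t<\rho$. By Theorem~\ref{thm:federer}, the projected path is Lipschitz, with speed at most $\rho/(\rho-h-t)$ for almost every $t$. Its length is at most the integral of this bound over $[0,w]$.
\end{proof}

\section{Inference under Combined Noise}

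We can now state the algorithm of \cite{BCDFOW} and prove its guarantee.

\begin{center}
\rule{140mm}{0.3mm}\\
\textsc{Combined noise algorithm}\\[4pt]
\begin{minipage}{135mm}
\begin{enumerate}\itemsep0pt
\item Keep the set $L$ of sample points at which $\dm\le\eta$.
\item Compute $\hat f$ on $L$ by either method of Section~\ref{sec:functional}.
\item With $\hat L_\alpha=\{p\in L\mid\hat f(p)\le\alpha\}$, return $V=H_*(R_\delta(\hat L_\alpha)\hookrightarrow R_{\delta'}(\hat L_\alpha))$.
\end{enumerate}
\end{minipage}\\[4pt]
\rule{140mm}{0.3mm}
\end{center}

\begin{theorem}\label{thm:main}
Let $P$ be an $(\eps,r)$-sample of $\M$, let $2\eps\le\eta\le r$ and $h=\eta+\eps<\rho$, and assume \eqref{eq:func} for every $p\in L$. If
\[
\delta>2\eps\qquad\text{and}\qquad h+\tfrac52\delta\le\delta'<\sqrt2\,(\rho-h),
\]
then $H_*(f)$ and $V$ are $\Delta$-interleaved, where
\[
\Delta=c\rho\ln\frac{\rho-h}{\rho-h-\delta'/\sqrt2}+\xi s .
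\]
\end{theorem}

\begin{proof}
Put $w=\delta'/\sqrt2$ and note that $\delta\le w<\rho-h$. By Lemmas~\ref{lem:values}, \ref{lem:positions} and~\ref{lem:segment},
\begin{equation}\label{eq:key}
p\in L,\ \ |z-p|\le w\quad\Longrightarrow\quad d(z,\M)<\rho\ \text{ and }\ |f(\pi(z))-\hat f(p)|\le\Delta .
\end{equation}

\emph{From the complex to the manifold.}
For $y\in R_{\delta'}(L)$, let $\bar y=\sum_p y_p\,p\in\R^d$. Since
\[
\sum_p y_p\,|p-\bar y|^2=\tfrac12\sum_{p,q}y_py_q\,|p-q|^2\le w^2,
\]
some $p\in\supp y$ is within $w$ of $\bar y$. By \eqref{eq:key}, the formula $g(y)=\pi(\bar y)$ defines a continuous map, and
\[
g\big(R_{\delta'}(\hat L_\alpha)\big)\subseteq F_{\alpha+\Delta}\quad\text{for all }\alpha .
\]

\emph{From the manifold to the complex.}
For $x\in\M$, let $u(x)$ be the probability vector on $L$ with weights proportional to $\max(0,\delta/2-|x-p|)$. These do not all vanish, because $d(x,L)\le\eps<\delta/2$, so $u$ is well defined and continuous. The support of $u(x)$ has diameter less than $\delta$. By \eqref{eq:key} with $z=x$,
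\[
u(F_\alpha)\subseteq R_\delta(\hat L_{\alpha+\Delta})\quad\text{for all }\alpha .
\]

\emph{The composite $g\circ u$.}
Let $x\in F_\alpha$ and pick $p\in\supp u(x)$, so that $\hat f(p)\le\alpha+\Delta$. Both $x$ and $\overline{u(x)}$ are within $\delta\le w$ of $p$, and hence so is the segment between them. By \eqref{eq:key},
\[
(x,t)\longmapsto\pi\big((1-t)\,x+t\,\overline{u(x)}\big)
\]
is a homotopy from the inclusion $F_\alpha\hookrightarrow F_{\alpha+2\Delta}$ to $g\circ u$.

\emph{The composite $u\circ g$.}
Let $y\in R_\delta(\hat L_\alpha)$, $p\in\supp y$ and $q\in\supp u(g(y))$. Then $|p-\bar y|\le\delta$, so $|\bar y-g(y)|=d(\bar y,\M)\le\delta+h$. Therefore
\[
|p-q|\le|p-\bar y|+|\bar y-g(y)|+|g(y)-q|<\delta+(\delta+h)+\tfrac12\delta\le\delta' .
\]
The two supports together thus form a simplex of $R_{\delta'}(\hat L_{\alpha+2\Delta})$, and
\[
(y,t)\longmapsto(1-t)\,y+t\,u(g(y))
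\]
is a homotopy from the inclusion $R_\delta(\hat L_\alpha)\hookrightarrow R_{\delta'}(\hat L_{\alpha+2\Delta})$ to $u\circ g$.

\emph{The interleaving.}
Write $i$ for the inclusions $R_\delta(\hat L_\alpha)\hookrightarrow R_{\delta'}(\hat L_\alpha)$, so that $V_\alpha=\im i_*$. Consider
\[
i_*u_*:H_*(F_\alpha)\to V_{\alpha+\Delta}\qquad\text{and}\qquad g_*:V_\alpha\to H_*(F_{\alpha+\Delta}).
\]
They commute with the structure maps, because $u$ and $g$ do not depend on $\alpha$. By the first homotopy, $g_*i_*u_*$ is the structure map of $H_*(f)$. By the second, $i_*u_*g_*$ agrees with the structure map of $V$ on every class of the form $i_*\gamma$, that is, on all of $V_\alpha$.
\end{proof}

\begin{corollary}[Theorem 5.1 of \cite{BCDFOW}, corrected]\label{cor:original}
Under the sampling hypotheses of Theorem~\ref{thm:main}, put $\lambda=\frac43\,\frac{\rho}{\rho-(\eta+\eps)}$. If
\[
\delta\ge2\eta+6\eps\qquad\text{and}\qquad 2\eta+2\eps+2\lambda\delta\le\delta'\le\rho-(\eta+\eps),
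\]
then $H_*(f)$ and $V$ are $(c\lambda\delta'+\xi s)$-interleaved.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies, since $2\lambda\ge\frac83>\frac52$. The convex function $t\mapsto-\ln(1-t/\sqrt2)$ vanishes at $0$ and equals $\ln(2+\sqrt2)<\frac43$ at $1$. It is therefore at most $\frac43t$ on $[0,1]$. Taking $t=\delta'/(\rho-h)$ gives $\Delta\le c\lambda\delta'+\xi s$.
\end{proof}

\paragraph*{Comparison with the original statement.}
The lower bounds on $\delta,\delta'$ and the term $c\lambda\delta'$ are exactly those of \cite{BCDFOW}. Our $\xi$ is the same for the median. For the disparity method it improves on the value $1+2\sqrt{(k-k')/(2k'-k)}$ given there. The assumption $\eps\le\rho/6$ is not needed.

The upper bounds printed in \cite{BCDFOW} are $\delta\le\varrho/2$ and $\delta'\le\varrho/\lambda$, where $\varrho$ is the strong convexity radius of $\M$. We do not use them, and they do not suffice (Proposition~\ref{prop:curve}). The original proof has to compare Euclidean and geodesic distances along every edge of $R_{\delta'}(L)$, and \cite[Proposition~4.3]{BCDFOW} provides this only for lengths up to $(\rho-h)/2$. That proof therefore applies when $\delta'\le(\rho-h)/2$, and Corollary~\ref{cor:original} contains all such cases.

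\appendix

\section{Necessity of the corrections and sharpness of the constants}\label{app}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

The examples use \emph{noiseless samples}. By this we mean that $P\subset\M$, that every point of $\M$ is within $\eps$ of $P$, and that $\tilde f=f|_P$. Take $m=1/|P|$, $k=k'=1$, $s=0$ and $\eta=2\eps$. Then $\dm=d(\cdot,P)$, conditions \eqref{eq:func} and \eqref{eq:geom} hold for every $r$, and we have $L=P$ and $\hat f=f|_P$. If $\delta=10\eps$ and $\delta'\in(0,\frac34\varrho)$ is fixed, all the hypotheses printed in \cite[Theorem~5.1]{BCDFOW} hold once $\eps$ is small enough.

\paragraph*{The bound by the reach.}
The convexity radius is intrinsic, so it cannot prevent Euclidean edges from joining distant parts of $\M$.

\begin{proposition}\label{prop:curve}
There is an input satisfying all the printed hypotheses of \cite[Theorem~5.1]{BCDFOW} for which $H_*(f)$ and $V$ are not $\Delta$-interleaved for any $\Delta$.
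\end{proposition}

\begin{proof}
Let $\M$ be a smooth simple closed curve of length $12$ inside a disc of diameter $1$. It is intrinsically a circle, so $\varrho=3$. Take $f=0$, $\delta'=2<\frac34\varrho$, $\delta=10\eps$, and a noiseless sample with $\eps$ small. Then $R_{\delta'}(L)$ is a full simplex, so $V$ vanishes in degree $1$. An interleaving would factor the identity of $H_1(F_0)=H_1(F_{2\Delta})=H_1(\M)\neq0$ through zero.
\end{proof}

\paragraph*{The Rips convention.}
The text of \cite{BCDFOW} describes $R_\delta$ as having edges of length up to $2\delta$. Theorem~\ref{thm:main} covers this reading too, on replacing $\delta,\delta'$ by $2\delta,2\delta'$. At scales small compared with $\rho$, the geometric part of the error is then asymptotic to $\sqrt2\,c\delta'$, slightly more than the printed $\frac43c\delta'$. The next example shows that this loss cannot be avoided. Its use of an inscribed regular simplex goes back to Katz~\cite{Katz}; see also \cite[Section~9]{LMO}. We keep our own convention in the statement.

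\begin{proposition}\label{prop:sharp}
Let $b>\sqrt2$. There are a manifold $\M$, with $\rho$ and $\varrho$ as large as desired, and a $1$-Lipschitz function $f$ on it with the following property. For all sufficiently small $a,\eps>0$, there is a noiseless sample for which $H_*(f)$ and $H_*(R_a(\hat L_\alpha)\hookrightarrow R_b(\hat L_\alpha))$ are not $\Delta$-interleaved for any $\Delta<1$.
\end{proposition}

\begin{proof}
Choose $n\ge2$ with $\sqrt{2+2/n}<b$. Let $\M\subset\R^{n+1}$ be a closed smooth hypersurface that coincides with $\R^n$ inside the ball $|x|\le6$. Dilating $\M$ preserves this property and makes $\rho$ and $\varrho$ large. Let $f(x)=\big||x|-3\big|$. For $0\le\alpha<3$, the set $F_\alpha$ is the flat shell $3-\alpha\le|x|\le3+\alpha$. Hence $H_{n-1}(F_{2-\Delta})\to H_{n-1}(F_{2+\Delta})$ is nonzero for $\Delta<1$. An interleaving would factor this map through the image module at $\alpha=2$. So it suffices to make $R_a(Q)\hookrightarrow R_b(Q)$ null-homotopic, where $Q=P\cap F_2$.

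Let $\Sigma$ be the vertex set of a regular simplex inscribed in the unit sphere of $\R^n$. Its edges have length $\sqrt{2+2/n}$. Choose $P$ so that $Q=\{t\omega\mid t\in T,\ \omega\in\Omega\}$. Here $\Omega\supseteq\Sigma$ is a sufficiently dense finite subset of that sphere, and $T$ is a sufficiently fine subdivision of $[1,5]$, endpoints included, with steps at most $1$.

For $t\in T$, let $\kappa_t:Q\to Q$ be the nearest-point projection onto the ball $|x|\le t$. It is $1$-Lipschitz, and $\kappa_5$ is the identity. Let $\kappa_0(p)$ be a point of $\Sigma$ nearest to $\kappa_1(p)$. The points of $\Sigma$ sum to zero, so one of them has nonnegative inner product with $\kappa_1(p)$. Thus $|\kappa_0(p)-\kappa_1(p)|\le\sqrt2$.

Take a simplex of $R_a(Q)$ and two consecutive maps in the list $\kappa_5,\dots,\kappa_1,\kappa_0$. The union of the two images has diameter at most $\max(\sqrt2+a,\sqrt{2+2/n})$, which is less than $b$ for small $a$. Consecutive maps are therefore simplicial and linearly homotopic as maps $R_a(Q)\to R_b(Q)$. The first is the inclusion, and the last takes values in the single simplex $\Sigma$.
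\end{proof}

In the doubled convention, take $2\delta'=b=1.45$ and $2\delta=a=20\eps$. As $\eps\to0$, the printed error bound tends to $\frac43\cdot0.725<1$, which Proposition~\ref{prop:sharp} rules out. This happens however small $\delta'$ is compared with the reach.

\paragraph*{Sharpness.}
As $\rho\to\infty$ with the other parameters fixed, the error in Theorem~\ref{thm:main} tends to $c\delta'/\sqrt2+\xi s$. Letting $b$ decrease to $\sqrt2$ in Proposition~\ref{prop:sharp} shows that no coefficient smaller than $1/\sqrt2$ works in all dimensions. Nor can the factor $\sqrt2$ in the condition $\delta'<\sqrt2(\rho-h)$ be increased in all dimensions. Indeed, let $\M$ be the unit sphere of $\R^n$, with $f=0$ and $P=\Omega$. The homotopy from $\kappa_1$ to $\kappa_0$ shows that $V$ vanishes in degree $n-1$ when $\delta'>\sqrt{2+2/n}$ and $\delta$ is small, whereas $H_{n-1}(\M)\ne0$.

\end{document}
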